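# Single-Unit Commitment with Ramping Constraints and Convex Piecewise Costs: a Subquadratic Algorithm and a Reduction from Triangle Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Single-Unit Commitment problem (1UC) over $n$ periods, with time-varying output, ramping, start-up and shut-down limits. For integer data and convex piecewise-quadratic costs with $N$ pieces in total, we give a deterministic algorithm that takes $N\sqrt n$ time, up to factors polylogarithmic in $N$ and in the magnitude of the data. It is exact for piecewise-linear costs. With quadratic pieces it reaches additive error $\varepsilon$, with polylogarithmic dependence on $1/\varepsilon$. Start-up costs must be piecewise concave in the idle time, with $O(\sqrt n)$ pieces. For a bounded number of cost pieces per period, the exponent of $n$ thus drops from 3 to 3/2. Conversely, we reduce triangle detection in a graph with $m$ edges to (1UC) with $O(m)$ periods and two linear pieces per period. Hence any smaller exponent would yield a truly subcubic algorithm for Boolean matrix multiplication.

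**Keywords:** *Unit Commitment, Ramping Constraints, Dynamic Programming, Fine-Grained Complexity*

## 1 Introduction

In the Single-Unit Commitment problem (1UC) one decides in which of $n$ periods a thermal unit runs, and how much it produces. Lagrangian methods for scheduling a power system solve this problem for every unit at every iteration, so its complexity is a basic question in the area. The difficulty comes from the *ramping constraints*, which bound the change of output between consecutive periods.

The standard approach assigns to each possible interval of operation the value of a convex *Economic Dispatch* (ED) problem, and then selects intervals by dynamic programming. Fan, Guan and Zhai [6] did this for piecewise-linear costs. Frangioni and Gentile [7] treated general convex costs and time-varying limits, and obtained $O(n^3)$ time in the quadratic case. They remarked that even time-invariant data did not seem to improve this bound.

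Guan, Pan and Zhou [9] select the intervals in $O(n^2)$ time once the (ED) values are known. They also give an $O(n)$ algorithm for piecewise-linear costs and time-invariant limits, which treats the number of candidate output levels as a constant. Wuijts, van den Akker and van den Broek [15] keep only the lower envelope of the competing value functions, and observe linear growth in experiments. We know of no published subquadratic bound for the general model. No method that lists all the (ED) values can achieve one.

We show that, for convex piecewise-quadratic costs with a bounded number of pieces per period, $n^{3/2}$ time suffices up to polylogarithmic factors. This requires integer data and a mild condition on start-up costs, and quadratic pieces are solved to a prescribed accuracy (Theorem 1). The algorithm has two parts. The first finds the optimal commitment after about $n$ dispatch values have been requested. The second supplies any such value in about $\sqrt n$ time.

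We also show why the exponent 3/2 arises. A single unit, even with time-invariant limits, can detect a triangle in a graph whose number of edges is proportional to $n$ (Theorem 2). The classical bound for that problem is $O(m^{3/2})$ for $m$ edges [10]. The only polynomial improvement we know uses fast matrix multiplication [2].

We use several established tools: the exchange argument for lattices [13], dyadic decomposition [3], Davenport–Schinzel sequences [12], search trees with delayed updates [1], and planar point location [11]. The idea of expressing triangles through counts of ordered pairs in a sequence comes from the work of Duraj, Kleiner, Polak and Vassilevska Williams [5] on range queries.

Section 2 gives the model and the two theorems. Section 3 describes the dynamic programming procedure, and Section 4 the treatment of the dispatch problems. Section 5 contains the reduction, and Section 6 discusses limits and extensions.

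## 2 Formulation

We use the model of [7]. A *run* is a maximal interval $[h,k]\subseteq\{1,\dots,n\}$ in which the unit is on. Its outputs must satisfy

$$l^t\le p_t\le u^t \qquad h\le t\le k, \tag{1}$$

$$-\Delta_-^t\le p_{t+1}-p_t\le \Delta_+^t \qquad h\le t<k, \tag{2}$$

$$p_h\le \bar l^h,\qquad p_k\le \bar u^k. \tag{3}$$

The run costs $\sum_{t=h}^k f^t(p_t)$, where $f^t$ includes the fixed cost and may be negative. Runs last at least $\tau^+\ge1$ periods and are separated by at least $\tau^-\ge1$ periods. A run that reaches period $n$ is exempt from the minimum length and from the shut-down limit. Starting in period $h$ after $j$ idle periods costs $s^h+\sigma(j)$. The state before period 1, including the output $p_0$, is given. Problem (1UC) asks for a schedule of minimum cost.

We make two assumptions.

* **(A1)** Each $f^t$ is continuous and convex on $[l^t,u^t]$ and consists of polynomial pieces of degree at most two. There are $N\ge n$ pieces in total. All coefficients, breakpoints and other data are integers of absolute value at most $U$, with $l^t\ge 0$ and $\Delta_\pm^t\ge1$.
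* **(A2)** The domain of $\sigma$ is divided into $O(\sqrt n)$ intervals, on each of which $\sigma$ is concave.

Assumption (A2) covers start-up costs that do not depend on the idle time, hot/warm/cold costs, and concave cooling curves. The notation $\tilde O$ hides a fixed power of $\log(NU)$. All numbers in the algorithm have $O(\log(NU))$ bits.

**Theorem 1** *Under (A1) and (A2), a deterministic algorithm finds in $\tilde O(N\sqrt n)$ time a best schedule with integer outputs, or detects infeasibility. If the costs are piecewise linear, this schedule is optimal for (1UC). In general, for $0<\varepsilon<1$, a feasible schedule within $\varepsilon$ of the optimum is found in the same time bound with $U/\varepsilon$ in place of $U$.*

**Theorem 2** *Given a graph with $m$ edges and no isolated vertices, one can build in $O(m)$ time an instance of (1UC) with $n=34m+1$ whose optimal value reveals whether the graph has a triangle. Its data are integers of magnitude $m^{O(1)}$, all its limits are time invariant, and it has no start-up costs. Each $f^t$ is convex with at most two linear pieces.*

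The last two claims of Theorem 1 follow from the first. Once the runs and the piece used in each period are fixed, the constraints are totally unimodular with integer right-hand sides. Hence piecewise-linear costs admit an integer optimum.

For quadratic pieces, rounding every output down to a multiple of $1/K$, with $K$ an integer, preserves (1)–(3). It changes the cost by at most $3nU^2/K$. We take $K=\lceil 3nU^2/\varepsilon\rceil$ and multiply outputs by $K$ and costs by $K^2$.

Until the end of Section 4, outputs are therefore integers. We denote by $z_{hk}$ the least cost of the run $[h,k]$.

It is convenient to turn some constraints into penalties. Let
$$C=\sum_t\Big(2U+\max_{[l^t,u^t]}|f^t|\Big),$$
and let $W=(NU)^{O(1)}$ be an integer larger than $2C$ and than all absolute slopes. Extend each $f^t$ to the whole line by two linear pieces of slopes $-W$ and $W$. Replace the start-up limit by the cost $W(p_h-\bar l^h)^+$. A feasible partial schedule costs at most $C$, while one that incurs a penalty costs more than $C$. We may thus read any computed label above $C$ as $+\infty$.

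A *path* is an integer sequence satisfying (2). For $s\le t$ define

$$F_{st}(p,q)=\min\Big\{\sum_{j=s+1}^t f^j(p_j)\ :\ (p_s,\dots,p_t)\text{ is a path},\ p_s=p,\ p_t=q\Big\}.$$

This is finite exactly when $q-p$ lies in an interval given by partial sums of the ramp limits. A *query* is an evaluation of $F_{st}$ at arguments of magnitude $(NU)^{O(1)}$.

Advancing a convex value function $\Phi$ by one period gives $f^{t+1}+E$, where

$$E(q)=\min\{\Phi(p):-\Delta_-^t\le q-p\le\Delta_+^t\}. \tag{4}$$

As shown in [7], $E$ is obtained by cutting the graph of $\Phi$ at a minimizer, moving the two parts left by $\Delta_-^t$ and right by $\Delta_+^t$, and filling the gap with a constant. This holds equally on the integers. In particular convexity is preserved, and the same is true backwards in time.

## 3 The dynamic programming procedure

Let $e_h$ be the least cost incurred up to and including a start-up in period $h$, before production. Let $d_k$ be the least cost of a partial schedule that shuts down after period $k$. As in [9],

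$$d_k=\min_{h\le k-\tau^++1}\{e_h+z_{hk}\},\qquad e_h=s^h+\min_{k\le h-\tau^--1}\{d_k+\sigma(h-k-1)\}. \tag{5}$$

The initial state adds at most one candidate to each minimum.

**Proposition 3** *All labels in (5), and the runs of a best integer schedule, can be found with $\tilde O(n)$ queries and $\tilde O(N+n^{3/2})$ further time.*

The proof handles many start-up periods at once, through their lower envelope at a later time.

A *front* at time $a$ is a sequence of convex functions $V_1,\dots,V_r$, called *branches*, whose domains are disjoint integer intervals $I_1<\dots<I_r$. We require that domains and values have magnitude $(NU)^{O(1)}$, and that a branch can be evaluated with $\tilde O(1)$ queries. We break ties between branches by index, which amounts to adding distinct infinitesimal constants to them. For $t\ge a$, put

$$V_{it}(q)=\min_{p\in I_i}\{V_i(p)+F_{at}(p,q)\}.$$

This function is convex and can be evaluated by binary search on $p$.

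Let $B\ge C$ bound the absolute finite values of all the $V_{it}$, and put $\Lambda=2B+1$. We use two families of terminal costs, indexed by an integer $x$:

$$\pi_x(q)=-xq\quad(\textit{prices}),\qquad\qquad \pi_x(q)=\Lambda|q-x|\quad(\textit{targets}).$$

For either family, $Z_i(t,x)=\min_q\{V_{it}(q)+\pi_x(q)\}$ is computed with $\tilde O(1)$ queries by a second binary search. Given a set $J$ of branches, we call $j\in J$ a *winner of $J$ at time $t$* if it minimizes $Z_i(t,x)$ over $i\in J$ for some $x$.

**Lemma 4** *Every front has the following properties.*

*(a) For $i<j$, the difference $Z_j(t,x)-Z_i(t,x)$ is nonincreasing in $x$, in both families. Moreover, the least minimizer of $V_{it}$ is nondecreasing in $i$.*

*(b) For targets, a winner of $J$ at time $t$ is a winner at every time in $[a,t]$.*

*(c) For prices, a winner of $J$ at time $t$ is a winner at every later time.*

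*Proof.* (a) Let $x<y$, and take optimal paths for $Z_i(t,y)$ and $Z_j(t,x)$. Their pointwise minimum and maximum are paths starting in $I_i$ and $I_j$, with the same total cost apart from the terminal costs. For $q\le q'$, both families satisfy
$$\pi_x(q)+\pi_y(q')\le\pi_y(q)+\pi_x(q').$$
Hence $Z_i(t,x)+Z_j(t,y)\le Z_i(t,y)+Z_j(t,x)$. Without terminal costs, the same exchange shows that the pointwise minimum is optimal for branch $i$. This gives the second claim.

(b) Let $j$ win at time $t$, and let its optimal path have output $q$ at time $k\le t$. Then $V_{jk}(q)<V_{ik}(q)$ for every other $i\in J$, since otherwise $i$ could follow the rest of this path. By the choice of $\Lambda$, branch $j$ wins at time $k$ for the target $q$.

(c) Let $j$ win at time $t$ for the price $x$, with final output $q$. Let $d\in\{-\Delta_-^t,\Delta_+^t\}$ maximize $xd$, and let $g$ be an integer subgradient of $f^{t+1}$ at $q+d$. For every $i$,
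$$Z_i(t+1,x+g)\ \ge\ Z_i(t,x)-xd+f^{t+1}(q+d)-g\,(q+d),$$
with equality for $i=j$. So $j$ wins at time $t+1$. ∎

**Lemma 5** *A front can be preprocessed with $\tilde O(r)$ queries so that, for any $k\ge a$ and $\bar u$, the value $\min_i\min_{q\le\bar u}V_{ik}(q)$ and a branch attaining it are found with $\tilde O(1)$ queries.*

*Proof.* We first show how to find $\min_{i\in J}Z_i(k,x)$ for a fixed set $J$. We need two consequences of Lemma 4(a).

First, the winners of $J$ at a given time can be listed with $\tilde O(|J|)$ queries. Any two branches change order at most once as $x$ grows, and no change occurs beyond magnitude $(NU)^{O(1)}$. So we scan the branches by index, keep the current winners on a stack, and locate each change by binary search.

Second, suppose that every member of a set is a winner of that set at time $k$. Then, for any $x$, the values $Z_i(k,x)$ on the set first decrease and then increase with $i$. Indeed, let $i<j<i'$ and suppose that $j$ loses to both $i$ and $i'$ at $x$. It then loses to $i$ at every smaller parameter and to $i'$ at every larger one, so it is not a winner. The minimum over such a set is therefore found by binary search.

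For targets we build a tree as follows. A node has a set $J$ and a time interval with midpoint $c$; the root has the interval $[a,n]$. The node stores the set $J_c$ of winners of $J$ at time $c$. Its child for the times after $c$ receives $J_c$, and its child for the times before $c$ receives $J\setminus J_c$. Empty nodes are omitted. A request $(k,x)$ is handled as follows.

* If $k>c$, the best branch lies in $J_c$ by Lemma 4(b), and we pass to the later child.
* If $k\le c$, all members of $J_c$ are winners at time $k$, so we minimize over $J_c$ by binary search. If $k<c$, we compare the result with the answer of the earlier child.

Each branch occurs at most once at each of the $O(\log n)$ depths. Building the tree thus takes $\tilde O(|J|)$ queries, and a request takes $\tilde O(1)$. For prices we exchange "before" and "after" and use Lemma 4(c).

We build a target tree for the whole front, and a price tree for each dyadic interval of branch indices. Now let $k$ and $\bar u$ be given. By Lemma 4(a), the branches for which the least minimizer of $V_{ik}$ is at most $\bar u$ form a prefix, which we find by binary search. For these the constraint $q\le\bar u$ can be dropped, and $O(\log r)$ price trees give their best value, using $x=0$.

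For every other branch, convexity shows that the constrained minimum is $V_{ik}(\bar u)$. The target tree, with $x=\bar u$, gives the minimum of $V_{ik}(\bar u)$ over all branches; an answer above $B$ means $+\infty$. We return the smaller of the two values. ∎

For a start-up period $h$ with $e_h$ finite, and for $t\ge h$, define the finite convex function

$$L_{ht}(q)=e_h+\min_p\{f^h(p)+W(p-\bar l^h)^++F_{ht}(p,q)\}.$$

It is evaluated with $\tilde O(1)$ queries.

**Lemma 6** *Let $H$ be a set of such periods, none later than $a$. On $[0,U]$, the function $\min_{h\in H}L_{ha}$ forms a front with $\tilde O(|H|)$ branches, each a restriction of one $L_{ha}$. This front can be found with $\tilde O(|H|)$ queries.*

*Proof.* Break ties between start-up periods by index, with precedence over ties between branches. Consider two periods $h<h'$. At time $h'$,
$$L_{h'h'}(q)-L_{hh'}(q)=e_{h'}+W(q-\bar l^{h'})^+-E(q),$$
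where $E$ is the convex function obtained from $L_{h,h'-1}$ by (4). This difference is concave on each side of $\bar l^{h'}$. The range $[-nU,(n+1)U]$ therefore splits into at most six intervals, on each of which the same period is better. Binary searches find them.

These intervals, each with its better function, form a front at time $h'$. Every path that is in $[0,U]$ at time $a$ passes through this front. By Lemma 4(a) for targets, the index of the best branch at time $a$ is nondecreasing in the output. Hence $L_{ha}$ and $L_{h'a}$ change order at most five times on $[0,U]$, and the changes are found with $\tilde O(1)$ queries.

For any subset of $H$, the sequence of best periods along $[0,U]$ is consequently a Davenport–Schinzel sequence of order five. Such a sequence on $r\ge2$ symbols has length $O(r\log r)$ [12]. We split $H$ in half, compute both envelopes recursively, and merge them. On each interval of their common refinement only two functions compete. Each level of the recursion thus takes $\tilde O(|H|)$ queries. ∎

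*Proof of Proposition 3.* For $t=1,\dots,n$ we perform three steps.

1. Compute $e_t$, as described below.
2. For each dyadic interval of periods ending at $t$, apply Lemmas 6 and 5 to its periods with finite label.
3. Cover $[1,t-\tau^++1]$ by $O(\log n)$ dyadic intervals, and obtain $d_t$ from their structures with $\bar u=\bar u^t$. For $t=n$, cover $[1,n]$ and use $\bar u=u^n$.

The candidate for a run already in progress at time 0 is obtained by binary search on $F_{0t}(p_0,\cdot)$. The dyadic intervals have total length $O(n\log n)$, so $\tilde O(n)$ queries are made.

Step 1 uses the standard treatment of concave gap costs [8]. Fix one concave piece of $\sigma$ and continue it linearly in both directions, preserving concavity. Any two functions $h\mapsto d_k+\sigma(h-k-1)$ then have a monotone difference. For each completed dyadic interval of values of $k$, we store their lower envelope, computed with a stack.

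The values of $k$ that are admissible for $e_t$ and use this piece form an interval, so $O(\log n)$ envelopes give their minimum. This costs $\tilde O(n)$ per piece, and $\tilde O(n^{3/2})$ in total by (A2).

The optimum is the least of the $d_k$ and, if it is allowed, the zero cost of staying off throughout. The runs are recovered from the recorded minimizers. ∎

## 4 Solving the economic dispatch queries

**Proposition 7** *After $\tilde O(N\sqrt n)$ preprocessing, each query can be answered in $\tilde O(N/\sqrt n)$ time.*

The idea is to follow the optimality conditions of (ED) from a trial output and a trial multiplier. These conditions are ambiguous when the multiplier is zero or the output is at a breakpoint. We avoid both cases by using half-integers, that is, elements of $\mathbb Z+\frac12$.

For a convex integer-valued function $\Phi$ on an integer interval and a half-integer $x$, put
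$$\nabla\Phi(x)=\Phi(x+\tfrac12)-\Phi(x-\tfrac12).$$
We set $\nabla\Phi=-\infty$ to the left of the domain and $+\infty$ to its right. The construction following (4) says that

$$\nabla E(x)=\min\{\nabla\Phi(x+\Delta_-^t),0\}+\max\{\nabla\Phi(x-\Delta_+^t),0\}, \tag{6}$$

where at most one of the two terms is nonzero.

A *trace* is a sequence of pairs of half-integers $(x_j,\lambda_j)$ with

$$x_{j+1}=\begin{cases}x_j+\Delta_+^j&\text{if }\lambda_j>0,\\ x_j-\Delta_-^j&\text{if }\lambda_j<0,\end{cases}\qquad\qquad \lambda_{j+1}=\lambda_j+\nabla f^{j+1}(x_{j+1}). \tag{7}$$

This step is invertible, so one pair determines the trace in both directions of time.

Fix a query with $F_{st}(p,q)$ finite. For $s\le j\le t$, write $\Phi_j=F_{sj}(p,\cdot)$ and $\Psi_j=F_{jt}(\cdot,q)$.

**Lemma 8** *Along any trace, and for $s\le j\le t$,*
$$\lambda_j>\nabla\Phi_j(x_j)\iff x_s<p,\qquad\qquad \lambda_j>-\nabla\Psi_j(x_j)\iff x_t>q.$$

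*Proof.* The first equivalence holds for $j=s$, since the domain of $\Phi_s$ is $\{p\}$. Let $E$ be obtained from $\Phi_j$ by (4). If $\lambda_j>0$, then $\nabla E(x_{j+1})$ and $\nabla\Phi_j(x_j)$ have the same positive part by (6). If $\lambda_j<0$, they have the same negative part. In both cases $\lambda_j$ compares in the same way with the two numbers. Adding $\nabla f^{j+1}(x_{j+1})$ gives the claim for $j+1$.

The second equivalence holds for $j=t$. With $G=f^{j+1}+\Psi_{j+1}$, the backward form of (6) is
$$\nabla\Psi_j(x)=\min\{\nabla G(x+\Delta_+^j),0\}+\max\{\nabla G(x-\Delta_-^j),0\}.$$
Hence $\lambda_j>-\nabla\Psi_j(x_j)$ exactly when $\lambda_j>-\nabla G(x_{j+1})$. The latter is the inequality $\lambda_{j+1}>-\nabla\Psi_{j+1}(x_{j+1})$. ∎

We next show how to move a trace across many periods at once. The *weight* of period $j$ is the number of pieces of the extended $f^j$, so the total weight is at most $3N$. Divide the periods greedily into $O(N/\sqrt n)$ consecutive blocks, each either a single period or of weight at most $\sqrt n$.

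Build a balanced binary tree on the periods of each block, and call its nodes *segments*. Any interval $(s,t]$ is a union of $O(N/\sqrt n)$ consecutive segments. An interval inside one block is a union of $O(\log n)$ segments. A single period is crossed directly by (7).

**Lemma 9** *After $\tilde O(N\sqrt n)$ preprocessing, a trace can be moved across any segment, in either direction, in $\tilde O(1)$ time.*

*Proof.* The pieces are quadratic and the breakpoints are integers, so $\nabla f^j$ equals the ordinary derivative at half-integers. Using that derivative, we extend (7) to real pairs that meet neither a zero multiplier nor a breakpoint.

Crossing a segment of weight $w$ involves $w$ binary tests. In each period we test the sign of $\lambda$ and compare $x$ with each breakpoint. The initial pairs with given outcomes form an open convex polygon, which we call a *cell*. On a cell the whole crossing is one affine map
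$$(x,\lambda)\mapsto(x+d,\ \lambda+\alpha x+\beta),$$
with integer coefficients of magnitude $(NU)^{O(1)}$. The cells tile the plane up to their boundaries, and so do their images. Every half-integer pair lies inside a cell and inside an image.

We claim that there are $O(w^2)$ cells. Introduce the tests in chronological order. A new test cuts the current images along a horizontal or vertical line. Orient this line so that the difference between a later and an earlier point satisfies
$$\delta x\ge0\ge\delta\lambda.$$
Undoing an update of $\lambda$ preserves these inequalities, because the derivative of $f^j$ is nondecreasing. Undoing an update of $x$ also preserves them, because the ramp step is nondecreasing in $\lambda$.

Each earlier test therefore changes its outcome at most once along the line. So the line meets at most $w+1$ images. There are at most $w(w+1)$ splits altogether, and each adds at most four polygon sides. This proves the claim and also bounds the number of sides by $O(w^2)$.

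To find the cells of a segment, overlay the images of the cells of its first child with the cells of its second child. The faces of the overlay correspond to the cells of the segment. Overlaying planar subdivisions takes time proportional to the input and output sizes, up to a logarithmic factor [4, Chapter 2], which here is $\tilde O(w^2)$. In the same time we build point location structures with logarithmic query time for the cells and for their images [11].

Only blocks of weight at most $\sqrt n$ need this work. At each depth of their trees the squared weights sum to at most $3N\sqrt n$, which gives the bound. ∎

Traces give slopes, but we also need values. The next lemma obtains them by separating the two ends of a segment.

**Lemma 10** *After $\tilde O(N\sqrt n)$ preprocessing, $F_{st}(p,q)$ can be computed in $\tilde O(1)$ time whenever $(s,t]$ is a segment.*

*Proof.* Single periods and infinite values are immediate. Otherwise we shall find a time $c$ such that

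$$F_{st}(p,q)=\min_yF_{sc}(p,y)+\min_yF_{ct}(y,q). \tag{8}$$

The domain of $\Psi_s$ is an interval containing $p$ and at least one other integer. So we can choose $\tilde p\in\{p-\frac12,p+\frac12\}$ with $\nabla\Psi_s(\tilde p)$ finite. Consider the two traces starting at
$$\big(\tilde p,\ -\nabla\Psi_s(\tilde p)\pm\tfrac12\big).$$
By Lemma 8 they end on opposite sides of $q$.

While their outputs agree, their multipliers differ by exactly one. Once the outputs differ they remain different, because (7) is monotone in both coordinates and cannot reduce their gap. Let $c<t$ be the last time at which they agree. It is found by binary search using Lemma 9.

For $j\le c$, let $x_j$ be the common output and $\mu_j$ the mean of the two multipliers. At time $c$ the multipliers have opposite signs, so they equal $\pm\frac12$ and $\mu_c=0$. For $j<c$, both have the sign of $\mu_j$.

Define the integer path $a_j=x_j+p-\tilde p$ for $s\le j\le c$. Lemma 8 gives $|\nabla\Psi_c(x_c)|<\frac12$, hence $\nabla\Psi_c(x_c)=0$. Therefore $a_c$ minimizes $\Psi_c$.

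Moreover, $\mu_j-\mu_{j-1}=\nabla f^j(x_j)$ is a subgradient at $a_j$ of $f^j$ restricted to the integers. For any path $y$ with $y_s=p$, summation by parts gives

$$\sum_{j=s+1}^c\big(f^j(y_j)-f^j(a_j)\big)\ \ge\sum_{j=s+1}^c(\mu_j-\mu_{j-1})(y_j-a_j)=\sum_{j=s}^{c-1}\mu_j\big[(a_{j+1}-a_j)-(y_{j+1}-y_j)\big].$$

Each term of the last sum is nonnegative, since $a$ ramps as far as possible in the direction of the sign of $\mu_j$. Thus $a_c$ also minimizes $\Phi_c$. As $F_{st}(p,q)=\min(\Phi_c+\Psi_c)$, this proves (8).

It remains to tabulate the two terms of (8), as functions of $p$ and of $q$, for every $c$ in the segment. Each is obtained from the zero function at time $c$ by the recursion of Section 2, run backwards or forwards.

As in [1], we store the pieces in a balanced search tree whose nodes carry a pending shift and a pending added polynomial. A minimizer is found by binary search. Operation (4) then needs one split, two shifts and one insertion, and adding a piece of $f^j$ is one range update. A table therefore takes $\tilde O(w)$ time, and a segment takes $\tilde O(w^2)$. The total is bounded as in Lemma 9. ∎

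*Proof of Proposition 7.* Check that the value is finite, and write $(s,t]$ as a union of $\ell=O(N/\sqrt n)$ segments. If $\ell=1$, apply Lemma 10. Otherwise let $c$ be the middle boundary between segments.

For a half-integer $x$ within the common domain of $\Phi_c$ and $\Psi_c$, Lemma 8 determines the integers $\nabla\Phi_c(x)$ and $\nabla\Psi_c(x)$ by binary search on $\lambda_c$. Each trial trace takes $\tilde O(\ell)$ time by Lemma 9. A further binary search on $x$ finds a minimizer $y$ of $\Phi_c+\Psi_c$. Then
$$F_{st}(p,q)=F_{sc}(p,y)+F_{ct}(y,q),$$
and we recurse on both terms. There are $O(\log\ell)$ levels, each taking $\tilde O(\ell)$ time. ∎

*Proof of Theorem 1.* Propositions 3 and 7 give the optimal runs in $\tilde O(N\sqrt n)$ time. For each run we perform one forward pass with the search tree of Lemma 10, recording a minimizer in each period. We then apply the backward pass of [7], which projects each recorded minimizer onto the interval allowed by the next output, or by the shut-down limit in the last period. The runs are disjoint, so this takes $\tilde O(N)$ time. The remaining claims were proved in Section 2. ∎

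## 5 Hardness results

We now prove Theorem 2. The construction uses the fact that one unit of ramping is charged again at every later period in which the output is above a breakpoint. The cost of a run thus counts ordered pairs, and we arrange for this count to reveal triangles.

Number the vertices $1,\dots,\nu$. Write the edges as $(a_e,b_e)$ for $e=1,\dots,m$, with $b_1\le\dots\le b_m$. Let $\operatorname{tri}(e)$ be the number of triangles containing edge $e$.

**A word that counts triangles.** We use letters of two kinds, R and K, each with an integer key. For edge $e$, an R-letter is *active* if its key is at most $a_e$, and a K-letter is active if its key is at most $b_e$.

For a vertex $v$ and $i\in\{0,1\}$, let the word $R_v^i$ have one R-letter of key $w+i$ for each neighbour $w$ of $v$. Define $K_v^i$ in the same way with K-letters. Fix $e$, and let $r_v^i$ and $\kappa_v^i$ be their numbers of active letters. Then $r_v^0-r_v^1$ indicates whether $v$ is adjacent to $a_e$, and $\kappa_v^0-\kappa_v^1$ indicates whether $v$ is adjacent to $b_e$. Hence

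$$\operatorname{tri}(e)=\sum_{v,i,j}(-1)^{i+j}\,r_v^i\,\kappa_v^j. \tag{9}$$

For each $(v,i,j)$ form one factor, equal to $K_v^jR_v^i$ if $i=j$ and to $R_v^iK_v^j$ otherwise. Concatenate all factors in any order. Then append the same factors in the opposite order, leaving each factor itself unchanged. The resulting word has $M=32m$ letters, half of each kind. Let $r_e$ and $\kappa_e$ be its total numbers of active R- and K-letters.

Give a pair consisting of an active R-letter and an active K-letter the sign $+1$ if the R-letter comes first, and $-1$ otherwise. Pairs lying in different occurrences of factors cancel, since the sequence of factors is a palindrome. By (9), the pairs inside factors sum to $-2\operatorname{tri}(e)$. The number of active pairs with the R-letter first is therefore

$$r_e\kappa_e/2-\operatorname{tri}(e). \tag{10}$$

**The unit.** The horizon consists of $m$ entry periods, one period for each letter, one extra period, and $m$ exit periods. Thus $n=34m+1$. Set
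$$\Delta_+=\Delta_-=1,\qquad l=1,\qquad \bar l=\bar u=u=2M(m+1)+n,\qquad \tau^+=1,\qquad\tau^-=n.$$
The unit has initially been off for $n$ periods, so it can start at any time but can make at most one run.

We work with $y_t=(p_t+t-n)/2$, for which (2) becomes $0\le y_{t+1}-y_t\le1$. Edge $e$ is given the entry period $h_e=m+1-e$ and the exit period $k_e=n+1-e$. For the moment, whenever the unit is on in these periods, we also impose

$$y_{h_e}\ge Me,\qquad\qquad y_{k_e}\le Me+r_e. \tag{11}$$

A letter with key $g$ in period $t$ contributes the following cost.

* A K-letter costs $(y_t-\theta_t)^+$, where $\theta_t=M\min\{e:b_e\ge g\}$. The minimum is taken to be $m+1$ if there is no such edge.
* An R-letter costs $-\rho_t(y_{t+1}-y_t)$, where $\rho_t=M(\nu+2-g)\ge M$. This is entered as a linear term in $f^t$ and another in $f^{t+1}$.

**The run $[h_e,k_e]$.** Since $y$ is nondecreasing, the two bounds (11) for $e$ confine it to $[Me,\,Me+r_e]$. They imply all other bounds during the run. As $r_e\le M/2$, an active K-letter costs $y_t-\theta_t$ and an inactive one costs nothing.

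The cost is thus affine in the initial surplus $y_{h_e}-Me\ge0$ and in the increments of $y$. Each increment lies in $[0,1]$, and together with the surplus they sum to at most $r_e$.

An increment at an R-letter earns $\rho_t$ minus the number of later active K-letters. This gain lies in $[\rho_t-M/2,\rho_t]$, so it is positive and is strictly larger for smaller keys. The surplus and the other increments earn nothing positive. It is therefore optimal to start at $Me$ and to rise by one at exactly the $r_e$ active R-letters. By (10), the run costs $c_e-\operatorname{tri}(e)$, where

$$c_e=\sum_{\text{active K}}(Me-\theta_t)-\sum_{\text{active R}}\rho_t+r_e\kappa_e/2 .$$

Prefix sums over the keys give all the numbers $r_e$, $\kappa_e$ and $c_e$ in $O(m)$ time.

**Excluding other runs.** Choose $D=m^{O(1)}$ larger than $\max_e|c_e|$ plus the largest absolute cost of any run. Add fixed costs such that the entry periods from $h_e$ onwards total $-De-c_e$, and the exit periods up to $k_e$ total $De$. Consider the run $[h_e,k_{e'}]$.

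* If $e'<e$, it is infeasible by (11).
* If $e'>e$, its cost is positive.
* If $e'=e$, its cost is $-\operatorname{tri}(e)$.

Subtract a sufficiently large $D'=m^{O(1)}$ from the fixed costs of the last entry period and of the first exit period. An optimal run must then contain both, so the optimal value is
$$-2D'-\max_e\operatorname{tri}(e).$$

Finally, replace each bound in (11) by a linear penalty on its violation. All breakpoints are integers in terms of $p$, so some optimum has integer outputs. A penalty slope of magnitude $m^{O(1)}$, larger than the range of all other costs, rules out violations at that optimum. Doubling the costs makes all coefficients integers. Each $f^t$ has at most one breakpoint, and all limits are time invariant. This proves Theorem 2. ∎

**Corollary 11** *Let $\gamma\ge1$. If the instances of Theorem 2 can be solved in $\tilde O(n^\gamma)$ time, then triangles can be detected in $\tilde O(m^\gamma)$ time. If $\gamma<3/2$, then two $\nu\times\nu$ Boolean matrices can be multiplied in $O(\nu^{3-\delta})$ time, for some $\delta>0$, using only this algorithm and combinatorial reductions.*

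*Proof.* The first claim is Theorem 2. Since $m\le\nu^2$, it gives triangle detection in $\tilde O(\nu^{2\gamma})$ time. Vassilevska Williams and Williams [14] convert any triangle detection algorithm with exponent below 3, by a combinatorial reduction, into a Boolean matrix multiplication algorithm with exponent below 3. ∎

Under the usual conjecture that no combinatorial algorithm multiplies Boolean matrices with exponent below 3, the exponent in Theorem 1 is thus optimal among combinatorial algorithms. Algorithms based on fast matrix multiplication are not excluded. However, an exponent below 4/3 would beat the $O(m^{2\omega/(\omega+1)})$ triangle algorithm of [2], even if the matrix multiplication exponent $\omega$ equals 2.

## 6 Conclusions

Under (A1) and (A2), and with a bounded number of cost pieces per period, (1UC) with time-varying ramping constraints can be solved in $\tilde O(n^{3/2})$ time. The solution is exact for linear pieces and has any prescribed accuracy for quadratic ones. With two linear pieces per period, the problem is already as hard as triangle detection.

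The results have limits. The algorithm is not strongly polynomial, it carries several logarithmic factors, and it has not been implemented. The reduction uses breakpoints that move over time, and an output range of order $n^2$ times the ramp limit. It does not apply to a single quadratic piece per period, nor to units with a bounded number of relevant output levels.

The algorithm also handles two variants.

* **A finer grid for power than for commitment.** Suppose that start-ups and shut-downs are allowed in only $n_0$ of the $n$ periods, and that $\sigma$ has $O(\sqrt{n_0})$ concave pieces. Section 3 then makes $\tilde O(n_0)$ queries. Blocks of weight $\sqrt{n_0}$ give a total time of $\tilde O(N\sqrt{n_0})$, compared with $O(n^2n_0)$ in [7] for quadratic costs.
* **Other limits on run lengths.** The proof of Proposition 3 only needs the admissible start-up periods for each shut-down period to form an interval. Maximum up-times can therefore be added at no extra cost.
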